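# Pegasos: a short proof of the high-probability convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract** Shalev-Shwartz, Singer, Srebro and Cotter showed that Pegasos solves the Support Vector Machine (SVM) problem to accuracy $\epsilon$ in $\tilde O(1/(\lambda\epsilon))$ iterations with high probability. Their argument uses SVM duality and imports its probabilistic half from a theorem of Kakade and Tewari, which rests on Freedman's inequality. We give a complete proof, about a page long, that needs none of these. It covers every mini-batch size, with or without projection, removes two assumptions, and lowers the constant from 21 to 4. The same two lemmas also bound the error of the last iterate, which is the vector the algorithm returns, by $O(\ln(T/\delta)/(\lambda T))$ with probability $1-\delta$.

**Keywords** SVM · Stochastic gradient descent · High-probability bounds

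## 1 Introduction

Let $(\mathbf x_i,y_i)_{i=1}^m$ be examples with $\mathbf x_i\in\mathbb R^n$, $\|\mathbf x_i\|\le R$ and $y_i\in\{+1,-1\}$, where $R>0$. Training an SVM with parameter $\lambda>0$ means finding the minimizer $\mathbf w^\star$ of

$$f(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\frac1m\sum_{i=1}^m\max\{0,1-y_i\langle \mathbf w,\mathbf x_i\rangle\}.\tag{1}$$

Pegasos [12] produces iterates $\mathbf w_1,\mathbf w_2,\dots$, using in round $t$ only the objective $f_t$ of a small batch of examples. Put $c=(\sqrt\lambda+R)^2$ if its optional projection step is used, and $c=4R^2$ otherwise. The main result of [12] has two parts, both stated for $T\ge3$. For every sequence of batches [12, Theorem 1],

$$\frac1T\sum_{t=1}^T\big(f_t(\mathbf w_t)-f_t(\mathbf w^\star)\big)\le\frac{c\,(1+\ln T)}{2\lambda T}.\tag{2}$$

For random batches, if $R\ge1$ and $\lambda\le1/4$, then with probability at least $1-\delta$ the average $\bar{\mathbf w}=\frac1T\sum_{t=1}^T\mathbf w_t$ satisfies [12, Lemma 2 and Corollary 2]

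$$f(\bar{\mathbf w})-f(\mathbf w^\star)\le\frac1T\sum_{t=1}^T f(\mathbf w_t)-f(\mathbf w^\star)\le\frac{21\,c\ln(T/\delta)}{\lambda T}.\tag{3}$$

We prove both parts from scratch. The argument turns on the inequality $f(\mathbf w)-f(\mathbf w^\star)\ge\frac\lambda2\|\mathbf w-\mathbf w^\star\|^2$. At $\mathbf w=\mathbf 0$ it replaces the duality argument of [12]. At $\mathbf w=\mathbf w_t$ it pays for the sampling noise, which the Lipschitz property of the hinge loss bounds by a multiple of $\|\mathbf w_t-\mathbf w^\star\|$. To make clear what is saved and what is borrowed, we go through the earlier approaches in turn.

**Regret bounds** The telescoping sum behind Eq. 2 is due to Hazan et al. [7], and our Lemma 1 is their one-step inequality. We derive it by averaging quadratic lower bounds, a familiar viewpoint (see e.g. [4]). In this half we claim only to remove the dual program and the unrolling of the recursion from the proof in [12]. Comparing $\mathbf w^\star$ with $\mathbf 0$ is the usual way to get $\|\mathbf w^\star\|\le\sqrt{2/\lambda}$, and the sharper comparison used here may well be folklore.

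**Freedman's inequality** Most of the work lies in passing from Eq. 2 to Eq. 3. The idea of controlling the noise by the suboptimality itself belongs to Kakade and Tewari [9]. They bound the range and the conditional variance of a martingale, apply Freedman's inequality with a union bound over variance levels, and solve a quadratic inequality. The last two steps can be avoided with the fixed-parameter form of Freedman's inequality [1], as is done for related problems in [14,15]. That gives the shortest proof of Eq. 3 we can assemble from earlier work. It still needs a uniform bound on the increments, a variance estimate, a check that the parameter is admissible, and Freedman's inequality itself. Here one Lipschitz estimate replaces the first three. The fourth gives way to Hoeffding's lemma [8], whose two-line proof (see [2]) we include.

**Moment generating functions** Applying a sub-Gaussian estimate at the scale $\|\mathbf w_t-\mathbf w^\star\|$ is also not new. Earlier analyses then control the resulting squared distances through the dynamics of the algorithm. They use coupled recursions [17], an unrolled recursion with a generalized Freedman inequality [6], or auxiliary weight sequences [10,11]. These papers have further goals, such as removing the factor $\ln T$ or allowing unbounded noise. For Eq. 3 no such machinery is needed, because the squared distances can be moved to the left-hand side.

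**The last iterate** Pegasos returns $\mathbf w_{T+1}$, which the analysis in [12] does not cover. Shamir and Zhang [13] bounded its expected error, and de Feo [3] sharpened their bound to $c(\frac32+\ln T)/(\lambda(T+1))$. The high-probability bounds of Harvey et al. [5] and of Liu and Zhou [11] contain the product $\ln T\cdot\ln(1/\delta)$. Following [11], we use the moving comparator of Zamani and Glineur [16]. With the choice made below, de Feo's bound holds with high probability after adding only $R^2\ln(1/\delta)/(\lambda(T+1))$. We are not aware of an earlier bound of this additive form. The proofs of Eqs. 2 and 3 do not depend on it.

## 2 The Pegasos algorithm

### 2.1 The update as a running average

The algorithm starts from $\mathbf w_1=\mathbf 0$. In round $t$ it receives a set or multi-set $A_t$ of $k$ indices, which defines

$$f_t(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\ell_t(\mathbf w),\qquad \ell_t(\mathbf w)=\frac1k\sum_{i\in A_t}\max\{0,1-y_i\langle\mathbf w,\mathbf x_i\rangle\}.$$

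The function $\ell_t$ is convex and $R$-Lipschitz. Let $A_t^+=\{i\in A_t: y_i\langle\mathbf w_t,\mathbf x_i\rangle<1\}$. The update of [12, Fig. 2], with its step size $1/(\lambda t)$ written out, is

$$\mathbf w_{t+1}=\Pi_B\Big(\big(1-\tfrac1t\big)\mathbf w_t+\tfrac1t\,\mathbf z_t\Big),\qquad \mathbf z_t=\frac1{\lambda k}\sum_{i\in A_t^+}y_i\mathbf x_i.\tag{4}$$

### 2.2 The projection step

In Eq. 4, $\Pi_B$ is the Euclidean projection onto $B$, so it does not increase the distance to any point of $B$. In the projected variant, $B$ is the ball of radius $1/\sqrt\lambda$ about the origin. In the unprojected variant, $B=\mathbb R^n$.

We always have $\|\mathbf z_t\|\le R/\lambda$. In the first variant $\|\mathbf w_t\|\le1/\sqrt\lambda$. In the second $\|\mathbf w_t\|\le R/\lambda$, because Eq. 4 is a convex combination. In both cases,

$$\lambda^2\|\mathbf w_t-\mathbf z_t\|^2\le c.\tag{5}$$

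### 2.3 Random mini-batches

We call the batches *random* if they are independent and each is sampled uniformly, with or without repetitions. Write $\mathbb E_t$ for the expectation given $A_1,\dots,A_{t-1}$. The only property we use is that $\mathbb E_t f_t(\mathbf w)=f(\mathbf w)$ for every $\mathbf w$. All expectations are finite sums.

## 3 Analysis

Throughout, $T\ge1$ and $\delta\in(0,1)$. For $\gamma\in[0,1]$, expanding the squares gives

$$\|(1-\gamma)\mathbf a+\gamma\mathbf b\|^2=(1-\gamma)\|\mathbf a\|^2+\gamma\|\mathbf b\|^2-\gamma(1-\gamma)\|\mathbf a-\mathbf b\|^2.\tag{6}$$

Since the hinge loss is convex, it follows that $g=f$ and $g=f_t$ satisfy

$$g\big((1-\gamma)\mathbf a+\gamma\mathbf b\big)\le(1-\gamma)g(\mathbf a)+\gamma g(\mathbf b)-\frac\lambda2\gamma(1-\gamma)\|\mathbf a-\mathbf b\|^2.\tag{7}$$

Take $g=f$, $\mathbf a=\mathbf w^\star$ and $\mathbf b=\mathbf w$. The left side is at least $f(\mathbf w^\star)$. Subtracting $f(\mathbf w^\star)$, dividing by $\gamma$ and letting $\gamma\to0$, we get

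$$f(\mathbf w)-f(\mathbf w^\star)\ge\frac\lambda2\|\mathbf w-\mathbf w^\star\|^2.\tag{8}$$

In particular $1=f(\mathbf 0)\ge f(\mathbf w^\star)+\frac\lambda2\|\mathbf w^\star\|^2\ge\lambda\|\mathbf w^\star\|^2$, so $\mathbf w^\star\in B$.

The first lemma describes a single round.

**Lemma 1** *For every batch $A_t$ and every $\mathbf u\in B$,*

$$f_t(\mathbf w_t)-f_t(\mathbf u)\le\frac\lambda2\Big((t-1)\|\mathbf w_t-\mathbf u\|^2-t\|\mathbf w_{t+1}-\mathbf u\|^2\Big)+\frac c{2\lambda t}.$$

*Proof* We have $\ell_t(\mathbf u)\ge\frac1k\sum_{i\in A_t^+}(1-y_i\langle\mathbf u,\mathbf x_i\rangle)=|A_t^+|/k-\lambda\langle\mathbf u,\mathbf z_t\rangle$, with equality at $\mathbf u=\mathbf w_t$. Adding the regularizer and completing the square gives

$$f_t(\mathbf w_t)-f_t(\mathbf u)\le\frac\lambda2\big(\|\mathbf w_t-\mathbf z_t\|^2-\|\mathbf z_t-\mathbf u\|^2\big).$$

By Eq. 4, and Eq. 6 with $\gamma=1/t$,

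$$t\|\mathbf w_{t+1}-\mathbf u\|^2\le(t-1)\|\mathbf w_t-\mathbf u\|^2+\|\mathbf z_t-\mathbf u\|^2-\big(1-\tfrac1t\big)\|\mathbf w_t-\mathbf z_t\|^2.$$

Add $\lambda/2$ times the second inequality to the first, and apply Eq. 5. □

**Theorem 1** *Eq. 2 holds for every sequence of batches and every $T\ge1$.*

*Proof* Sum Lemma 1 over $t\le T$ with $\mathbf u=\mathbf w^\star$. The squared distances telescope to $-\frac{\lambda T}2\|\mathbf w_{T+1}-\mathbf w^\star\|^2\le0$, and $\sum_{t\le T}1/t\le1+\ln T$. □

If each batch is the whole training set, then $f_t=f$, and convexity turns Eq. 2 into the same bound on $f(\bar{\mathbf w})-f(\mathbf w^\star)$. This is [12, Corollary 1]. For random batches, the second lemma gives the cost of replacing $f_t$ by $f$.

**Lemma 2** *Let the batches be random, let the vectors $\mathbf p_t,\mathbf q_t$ be determined by $A_1,\dots,A_{t-1}$, and fix $\mu>0$. With probability at least $1-\delta$,*

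$$\sum_{t=1}^T\big(f(\mathbf p_t)-f(\mathbf q_t)\big)\le\sum_{t=1}^T\Big(f_t(\mathbf p_t)-f_t(\mathbf q_t)+\frac\mu2\|\mathbf p_t-\mathbf q_t\|^2\Big)+\frac{R^2\ln(1/\delta)}\mu.$$

*Proof* Let $Y_t=\frac\mu{R^2}\big(\ell_t(\mathbf q_t)-\ell_t(\mathbf p_t)\big)$. Then $|Y_t|\le b_t:=\frac\mu R\|\mathbf p_t-\mathbf q_t\|$, and $b_t$ is known before $A_t$ is drawn. The function $\psi(s)=\ln\mathbb E_te^{sY_t}$ satisfies

$$\psi(0)=0,\qquad\psi'(0)=\mathbb E_tY_t,\qquad\psi''(s)=\frac{\mathbb E_t[Y_t^2e^{sY_t}]}{\mathbb E_t[e^{sY_t}]}-\psi'(s)^2\le b_t^2.$$

Hence $\psi(1)\le\mathbb E_tY_t+b_t^2/2$, that is, $\mathbb E_t\exp(Y_t-\mathbb E_tY_t-b_t^2/2)\le1$. Averaging over $A_T,\dots,A_1$ in turn shows that the product of these $T$ exponentials has expectation at most 1. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_{t=1}^T\big(Y_t-\mathbb E_tY_t-b_t^2/2\big)\le\ln(1/\delta).$$

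Multiplying by $R^2/\mu$ gives the claim, because $f$ and $f_t$ share their regularizer and so $\frac{R^2}\mu(Y_t-\mathbb E_tY_t)=f(\mathbf p_t)-f(\mathbf q_t)-f_t(\mathbf p_t)+f_t(\mathbf q_t)$. □

**Theorem 2** *For random batches and any $R,\lambda>0$, with probability at least $1-\delta$,*

$$f(\bar{\mathbf w})-f(\mathbf w^\star)\le\frac1T\sum_{t=1}^Tf(\mathbf w_t)-f(\mathbf w^\star)\le\frac{c\,(1+\ln T)+4R^2\ln(1/\delta)}{\lambda T}.$$

*Proof* The first inequality is convexity. For the second, let $D=\sum_{t\le T}(f(\mathbf w_t)-f(\mathbf w^\star))$ and apply Lemma 2 with $\mathbf p_t=\mathbf w_t$, $\mathbf q_t=\mathbf w^\star$ and $\mu=\lambda/2$. Theorem 1 bounds the terms involving $f_t$, and Eq. 8 bounds the quadratic terms by $D/2$. Thus

$$D\le\frac{c\,(1+\ln T)}{2\lambda}+\frac D2+\frac{2R^2\ln(1/\delta)}\lambda.$$

Subtract $D/2$ and multiply by $2/T$. □

We have $R^2\le c$, and $1+\ln T\le4\ln T$ for $T\ge2$. So Theorem 2 gives Eq. 3 with 4 in place of 21, without assuming $R\ge1$ or $\lambda\le1/4$. This completes the proof of the main result of [12].

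The summands of $D$ are non-negative, so on the same event at least half of the iterates are within twice the bound. This is why [12, Lemma 3] proposes stopping at a random time. A different choice of $\mathbf p_t$ and $\mathbf q_t$ shows that a fixed stopping time works as well.

**Theorem 3** *For random batches and any $R,\lambda>0$, with probability at least $1-\delta$,*

$$f(\mathbf w_{T+1})-f(\mathbf w^\star)\le\frac{c\,(\frac32+\ln T)+R^2\ln(1/\delta)}{\lambda(T+1)}.$$

*Proof* Let $N=T+1$. We walk from $\mathbf u_0=\mathbf w^\star$ to $\mathbf u_N=\mathbf w_N$ by the steps

$$\mathbf u_t=\mathbf u_{t-1}+\mathbf h_t,\qquad\mathbf h_t=\frac{\mathbf w_t-\mathbf u_{t-1}}{N-t+1}\qquad(1\le t\le N).$$

Each $\mathbf u_t$ lies in $B$ by convexity and is determined by $A_1,\dots,A_{t-1}$.

Fix $t\le T$ and put $r=N-t$, so that $\mathbf w_t-\mathbf u_t=r\mathbf h_t$ and $\mathbf w_{t+1}-\mathbf u_t=r\mathbf h_{t+1}$. Apply Eq. 7 with $\mathbf a=\mathbf u_{t-1}$, $\mathbf b=\mathbf w_t$ and $\gamma=1/(r+1)$, and then Lemma 1 with $\mathbf u=\mathbf u_t$:

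$$\begin{aligned}f_t(\mathbf u_t)-f_t(\mathbf u_{t-1})&\le\frac{f_t(\mathbf w_t)-f_t(\mathbf u_t)}r-\frac\lambda2(r+1)\|\mathbf h_t\|^2\\&\le\frac\lambda2\Big(\big(r(t-1)-(r+1)\big)\|\mathbf h_t\|^2-rt\|\mathbf h_{t+1}\|^2\Big)+\frac c{2\lambda tr}.\end{aligned}$$

Let $P_t=\frac\lambda2(t-1)(N-t+1)\|\mathbf h_t\|^2$. Since $r(t-1)-(r+1)=(t-1)(r+1)-N$, the last inequality reads

$$f_t(\mathbf u_t)-f_t(\mathbf u_{t-1})+\frac{\lambda N}2\|\mathbf h_t\|^2\le P_t-P_{t+1}+\frac c{2\lambda N}\Big(\frac1t+\frac1{N-t}\Big).$$

The left side is exactly the summand of Lemma 2 for $\mathbf p_t=\mathbf u_t$, $\mathbf q_t=\mathbf u_{t-1}$ and $\mu=\lambda N$. As $P_1=0$, that lemma shows that with probability at least $1-\delta$,

$$f(\mathbf u_T)-f(\mathbf w^\star)\le-P_N+\frac{c\,(1+\ln T)+R^2\ln(1/\delta)}{\lambda N}.$$

Finally, apply Lemma 1 to an imaginary round $N$ with $\mathbf u=\mathbf u_T$. Dropping the negative term and averaging over $A_N$ gives

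$$f(\mathbf w_N)-f(\mathbf u_T)\le\frac{\lambda T}2\|\mathbf w_N-\mathbf u_T\|^2+\frac c{2\lambda N}=P_N+\frac c{2\lambda N}.$$

Add the last two inequalities. □

## 4 Kernels and other loss functions

The dimension plays no role above. For a Mercer kernel $K$, the proofs apply in the span of the $m$ feature vectors, with $R^2=\max_iK(\mathbf x_i,\mathbf x_i)$.

The hinge loss may also be replaced by any convex loss that is $R$-Lipschitz in $\mathbf w$, which covers the examples of [12, Sect. 5]. Take $-\lambda\mathbf z_t$ to be a sub-gradient of $\ell_t$ at $\mathbf w_t$. The first line of the proof of Lemma 1 becomes the sub-gradient inequality, and for the unprojected variant nothing else changes. For the projected variant with a non-negative loss, Eq. 8 gives $\lambda\|\mathbf w^\star\|^2\le f(\mathbf 0)$. The three theorems then hold for the ball of radius $\sqrt{f(\mathbf 0)/\lambda}$, with $c=(\sqrt{\lambda f(\mathbf 0)}+R)^2$.

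## 5 Conclusions

The convergence of Pegasos follows from two short lemmas, one for a single averaging step and one that trades sampling noise for a squared distance. With the fixed comparator $\mathbf w^\star$, the growth of the objective pays for that distance, and we recover the guarantee of [12] with a smaller constant and fewer assumptions. With a comparator that walks from $\mathbf w^\star$ to $\mathbf w_{T+1}$, the slack in the telescoping sum pays for it, and the same rate holds for the vector that the algorithm returns.
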